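\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{inftheorem}{Informal Theorem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\Tdim}{\operatorname{Tdim}}
\newcommand{\el}{\operatorname{el}}
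\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\ud}{\overline{d}}
\newcommand{\ld}{\underline{d}}
\newcommand{\itpar}[1]{\medskip\noindent\textit{#1}~~}

\title{On Language Generation and Online Learning:\\
Thresholds Are the Only Obstacle to\\ Validity, Breadth, and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalavasis, Mehrotra, and Velegkas \cite{KMV24} proved that a language generator can be free of hallucinations, broad, and stable in the limit only if the collection of candidate languages is identifiable. We show that, once an arbitrarily small error is tolerated, the three goals are governed by online learnability instead.

Our first result concerns finite time. A generator sees positive examples in adversarial order and samples unseen strings from a base model restricted to a support of its choice. Its hallucination rate must be at most $\eps$ in \emph{every} round. We count the examples of base probability at least $\eta$ that fall outside the support or make it change. For every collection, the optimal worst-case count is $O(1)$, $\Theta(\log(1/\eta))$, or $\Theta(1/\eta)$. The last rate is that of generating nothing, and it is avoided if and only if the Littlestone dimension is finite.

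Our second result is a zero--one law in the limit. If a countable collection satisfies a new relaxation of Angluin's condition, then, under every ordering of the strings, a stable generator with finitely many hallucinations covers the target with upper density $1-\eps$. Otherwise, under some ordering, even unstable generators cannot keep both precision and recall positive. Collections of finite Littlestone dimension satisfy the condition, and for them a randomized stable generator has, with high probability, no hallucinations at all in its final support.
\end{abstract}

\section{Introduction}

In the model of Kleinberg and Mullainathan \cite{KM24}, an adversary picks a target $K$ from a known collection $\cL$ of languages and lists its strings one at a time. The generator must eventually produce strings of $K$ that it has not been shown. This is possible for every countable collection. The older task of identifying $K$ \cite{Gol67} is possible only under a restrictive condition due to Angluin \cite{Ang80}.

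One wants more of a generator than \emph{validity}. It should have \emph{breadth}, meaning that its support includes most of $K$. It should also have \emph{stability}, meaning that the support eventually stops changing. Following \cite{KMV25,CP25}, Kalavasis, Mehrotra, and Velegkas \cite{KMV24} determined the price of these demands. Validity with finitely many omissions requires a weak form of Angluin's condition, and adding stability requires the full condition. They also showed that the collection
\[
\cL_{\mathrm{co}}=\{\N\}\cup\{\N\setminus\{i\}\colon i\in\N\}
\]
has no stable generator whose final support is infinite and valid.

This example is hard only in a brittle sense: the constant support $\N$ is stable, omits nothing, and contains at most one invalid string. Compare it with \emph{thresholds}, where the target contains an initial segment of some sequence of strings. There, after any number of examples, the entire rest of the sequence may be invalid. Angluin's condition does not separate these two kinds of difficulty.

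\paragraph{Main Questions.}
We want to know which difficulties survive when a small error is tolerated. A deployed generator also cannot wait for an unknown convergence time, so we first ask for guarantees that hold throughout.

\begin{mdframed}
\textbf{Question \#1.}~~\emph{Which collections admit a generator that, from the first round on, has a small hallucination rate, rarely misses a valid string, and rarely changes its support?}
\end{mdframed}

\noindent The counterpart in the limit keeps the original definition of stability.

\begin{mdframed}
\textbf{Question \#2.}~~\emph{Which collections admit a generator that stops changing altogether, and whose final support is almost valid and covers almost all of the target?}
\end{mdframed}

\subsection{Our Contributions and Technical Novelty}

We answer both questions with characterizations. In both, thresholds are the only obstacle.

\paragraph{Results for Question \#1.}
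To turn a support into a sampler, fix a \emph{base model} $\mu$. This is any distribution with full support on the strings, and it need not be related to the target or to the data. The generator samples from $\mu$ conditioned on the unseen part of its support. We require that this sample be invalid with probability at most $\eps$ in every round. The generator pays one unit whenever an example of base probability at least $\eta$ lies outside its support or makes the support change. There are at most $1/\eta$ such strings, so an empty support pays at most $1/\eta$.

\begin{inftheorem}[see Theorem~\ref{thm:tri}]
Fix $0<\eps<1$. For every collection, the optimal cost, in the worst case over base models, is $O(1)$, $\Theta(\log(1/\eta))$, or $\Theta(1/\eta)$. The last case occurs exactly when the Littlestone dimension is infinite.
\end{inftheorem}

For instance, suppose strings of length $n$ have base probability $2^{-O(n)}$ and the collection is online learnable. Then, of the exponentially many strings of length at most $n$, only $O(n)$ are missed when they arrive, whatever the target and the order. Every other example receives at least $1-\eps$ times the probability it would receive from a sampler that knew $K$. Conversely, if the collection is not online learnable, even a $99\%$ hallucination rate gives essentially no improvement over generating nothing.

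An online learner is told of each of its errors. A generator never sees a negative example and is never told that it hallucinated. Nevertheless, the two tasks are feasible for the same collections.

\itpar{Technical Novelty.}
We call a set \emph{safe} if every language consistent with the data contains most of it. No individual string of a safe set need be certain. The difficulty is that the generator may output only unseen strings, so the adversary can spoil a safe set by presenting its valid part. We enlarge a safe support until much of it has been used up, and then rebuild it. Many misses between two rebuilds expose many thresholds, and so do many rebuilds at one scale.

\paragraph{Results for Question \#2.}
Here we measure breadth by upper density with respect to an ordering of the strings, as in \cite{KW25}. We introduce the \emph{covering condition}: whenever sublanguages of $K$ in the collection converge to $K$, finitely many of them cover $K$.

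\begin{inftheorem}[see Theorem~\ref{thm:zeroone}]
If a countable collection satisfies the covering condition, then for every ordering and $\eps>0$, some stable generator has finitely many hallucinations and upper density at least $1-\eps$. If it does not, then for some ordering, no generator eventually keeps both precision and recall positive.
\end{inftheorem}

Thus any positive guarantee that is available under all orderings can be boosted to a nearly perfect one, with stability for free. For online learnable collections, the remaining hallucinations can be removed.

\begin{inftheorem}[see Theorem~\ref{thm:zero}]
For countable collections of finite Littlestone dimension, a randomized stable generator attains upper density $1-\eps$, and with probability $1-\delta$ its final support contains no invalid string.
\end{inftheorem}

This applies to $\cL_{\mathrm{co}}$, where deterministic stable generators cannot guarantee even an infinite valid support.

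\itpar{Technical Novelty.}
A stable generator commits to one set, which must serve infinitely many languages that it can never rule out. It is therefore not enough that each of these languages is dense in $K$. We show that the covering condition makes all their finite \emph{intersections} dense, uniformly in the number of languages intersected.

\subsection{Related Work}

\noindent\textbf{Breadth and Stability.}
Our starting point is \cite{KMV24}. The example $\cL_{\mathrm{co}}$ also appears in \cite{CP25}. Mansouri, Pour, Velegkas, and Zilles \cite{MPVZ26} characterize stable generation of an infinite valid set, with no further breadth requirement. They also characterize when such a set can be certified from the data, and our per-round validity is an approximate form of their soundness requirement. Kleinberg and Wei \cite{KW25} introduced density measures and towers of languages. For a fixed ordering, they characterize the density attainable by generators that output members of $\cL$ and may change forever. Theorem~\ref{thm:zeroone} uses their notions, but concerns stable generators and all orderings.

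\smallskip\noindent\textbf{Generation and Online Learning.}
Li, Raman, and Tewari \cite{LRT25} showed that generation without breadth is incomparable to online learning. Kleinberg, Peale, and Reingold \cite{KPR26} count the invalid outputs of a generator that emits one string per round. Li, Raman, and Tewari \cite{LRT26} show that finite Littlestone dimension suffices to make this count sublinear. Such mistake bounds do not ask the generator to cover the target. We obtain an equivalence by requiring breadth, together with validity in every round.

\smallskip\noindent\textbf{Generation with Some Hallucination.}
The works \cite{GMDT26,SBC26,PWZ26} allow infinitely many hallucinations and constrain their long-run frequency. Our constraint applies to each round separately and involves no burn-in.

\smallskip\noindent\textbf{Thresholds Elsewhere.}
Thresholds are also the only obstacle to private PAC learning \cite{ALMM19,BLM20}. Our safe sets are one-sided relatives of the good sets of Malliaris and Shelah \cite{MS14}, and extracting thresholds by repeatedly passing to a constant fraction of a set is a familiar device in that literature. Lemma~\ref{lem:core} is inspired by Grothendieck's double-limit criterion for weak compactness \cite{Gro52}.

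\section{Preliminaries}

\paragraph{Notation.}
The domain $\cX$ is countably infinite. A language is an infinite subset of $\cX$, and a collection $\cL$ is a nonempty set of languages. A \emph{stream} for $K\in\cL$ is a finite or infinite sequence $x_1,x_2,\dots$ of distinct strings of $K$. It is an \emph{enumeration} if it lists all of $K$. (Our generators can ignore repetitions, and our lower bounds do not use them.) We write
\[
S_t=\{x_1,\dots,x_t\}\qquad\text{and}\qquad V_t=\{L\in\cL\colon S_t\subseteq L\}.
\]
Logarithms are in base two.

\paragraph{Generators.}
For each $t\ge0$, a generator maps $(x_1,\dots,x_t)$ to a \emph{support} $G_t\subseteq\cX$. The support may include seen strings. Generators are deterministic unless stated otherwise, and we place no computational restriction on them. A generator is \emph{stable} if $G_t$ is eventually constant on every enumeration of every $K\in\cL$. We call that constant its \emph{final support}.

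\paragraph{Dimensions.}
The Littlestone dimension $\Ldim(\cL)$ is the optimal worst-case number of mistakes in predicting membership in an unknown $K\in\cL$ online, when the true label is revealed after each prediction \cite{Lit88}.

\begin{definition}[Chains and Ladders]
Strings $y_1,\dots,y_\ell$ and languages $L_1,\dots,L_\ell\in\cL$ form a \emph{chain} if each $L_j$ contains $y_1,\dots,y_{j-1}$ but not $y_j$. They form a \emph{ladder} if
\[
y_i\in L_j\iff i<j\qquad\text{for all } i,j\le\ell.
\]
The \emph{elasticity} $\el(\cL)$ and the \emph{threshold dimension} $\Tdim(\cL)$ are the suprema of the lengths of chains and of ladders, respectively.
\end{definition}

Chains go back to Wright \cite{Wri89}. Every ladder is a chain, so $\Tdim(\cL)\le\el(\cL)$. A shattered set yields a ladder of the same size, so the VC dimension is at most $\Tdim(\cL)$.

\begin{fact}[Shelah and Hodges; see \cite{ALMM19}]\label{fact:hodges}
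$\Ldim(\cL)$ is finite if and only if $\Tdim(\cL)$ is finite. In that case $\Tdim(\cL)<2^{\Ldim(\cL)+1}$.
\end{fact}

\paragraph{Angluin's Conditions.}
A collection satisfies \emph{Angluin's condition} if every $K\in\cL$ has a finite subset $T$ such that each $L\in\cL$ with $T\subseteq L\subseteq K$ equals $K$ \cite{Ang80}. The \emph{weak Angluin's condition} asks only that $K\setminus L$ be finite for each such $L$ \cite{KMV24,CP25}.

\section{Overview of Results and Techniques}

\subsection{Results on Generation in Finite Time}

A \emph{base model} is a probability distribution $\mu$ on $\cX$ with $\mu(x)>0$ for all $x$. It is known to the generator. After round $t$, the generator samples from $\mu$ conditioned on $G_t\setminus S_t$, and it abstains if this set is empty.

\begin{definition}[Validity]
A generator is \emph{$\eps$-valid} if, for every $K\in\cL$, every stream for $K$, and every $t\ge0$, its hallucination rate satisfies
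\[
h_t=\frac{\mu(G_t\setminus K)}{\mu(G_t\setminus S_t)}\le\eps,
\]
where $0/0=0$. For a randomized generator we require $\E[h_t]\le\eps$.
\end{definition}

Seen strings are excluded from the denominator, so memorized data cannot dilute hallucinations.

\begin{definition}[Misses, Changes, and Cost]
Round $t\ge1$ is a \emph{miss} if $x_t\notin G_{t-1}$, a \emph{change} if $G_t\ne G_{t-1}$, and \emph{$\eta$-heavy} if $\mu(x_t)\ge\eta$. The \emph{$\eta$-cost} of a generator is the largest number, over all targets and streams, of $\eta$-heavy rounds that are misses or changes. We let $\Cost_\cL(\eps,\eta)$ be the supremum, over base models, of the least $\eta$-cost of an $\eps$-valid generator.
\end{definition}

Misses measure breadth, since the adversary is free to present any unseen valid string that the support omits. In particular, every abstention makes the next round a miss.

\begin{theorem}[Trichotomy]\label{thm:tri}
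There is an absolute constant $C$ such that the following holds for every collection $\cL$ and all $\eps,\eta\in(0,1)$.
\begin{enumerate}
\item If $\el(\cL)<\infty$, then $\Cost_\cL(\eps,\eta)\le\el(\cL)$.
\item If $\el(\cL)=\infty$ and $\Ldim(\cL)<\infty$, then, with $k=\Tdim(\cL)$,
\[
\left\lfloor\frac{\log(1/\eta)}{\log(3/(1-\eps))}\right\rfloor
\le\Cost_\cL(\eps,\eta)\le
C\left(\frac5\eps\right)^{2k+1}\log\frac2\eta .
\]
\item If $\Ldim(\cL)=\infty$, then $\lfloor1/\eta\rfloor-1\le\Cost_\cL(\eps,\eta)\le\lfloor1/\eta\rfloor$.
\end{enumerate}
The generators in the upper bounds do not depend on $\eta$. The lower bounds count only misses. Multiplied by $(1-\eps)/2$, they also bound the expected number of misses of randomized generators.
\end{theorem}

The separation persists when the base model is fixed before $\eta$.

\begin{corollary}[Generation $\iff$ Online Learning]\label{cor:equiv}
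The following are equivalent for every collection $\cL$.
\begin{enumerate}
\item[(i)] $\Ldim(\cL)<\infty$.
\item[(ii)] For every base model and $\eps\in(0,1)$, some $\eps$-valid generator has $\eta$-cost $O(\log(1/\eta))$ as $\eta\to0$.
\item[(iii)] For every base model there are $\eps,c\in(0,1)$ and an $\eps$-valid generator with $O(\eta^{-c})$ $\eta$-heavy misses, uniformly over targets and streams.
\end{enumerate}
\end{corollary}

\begin{example}\label{ex:blocks}
The collection $\cL_{\mathrm{co}}$ has Littlestone dimension $1$ and infinite elasticity. The same holds for $\{\cX\}\cup\{\cX\setminus B_i\colon i\in\N\}$, where the $B_i$ are disjoint and infinite. The latter collection violates even the weak Angluin's condition. More broadly, fix any embedding of $\cX$ in the unit ball of a Hilbert space. By the Perceptron mistake bound, the languages that are linearly separable with a given positive margin form a collection of finite Littlestone dimension.
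\end{example}

\begin{remark}[The Value of Tolerating Hallucinations]
A $0$-valid generator misses $y_1,\dots,y_N$ when they are presented in order from a chain of length $N+1$. So at $\eps=0$, every collection of infinite elasticity has cost $\Theta(1/\eta)$. Among these collections, a positive $\eps$ gives an exponential saving exactly for the online learnable ones.
\end{remark}

\begin{remark}[Perplexity]
Validity implies $(1-\eps)\mu(G_t\setminus S_t)\le\mu(K\setminus S_t)$. Hence every unseen $x\in G_t\cap K$ satisfies
\[
\mu(x\mid G_t\setminus S_t)\ge(1-\eps)\,\mu(x\mid K\setminus S_t).
\]
On rounds that are not misses, the generator's perplexity is therefore at most $1/(1-\eps)$ times that of the sampler that knows $K$.
\end{remark}

\subsection{Results on Stable Generation in the Limit}

An \emph{ordering} lists $\cX$ without repetition, and $\cX_n$ denotes its first $n$ strings. For infinite $B$, define
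\[
\ud(A\mid B)=\limsup_{n\to\infty}\frac{|A\cap B\cap\cX_n|}{|B\cap\cX_n|},
\]
and define $\ld(A\mid B)$ with $\liminf$ in the same way. The density of $G$ in $K$ measures recall, and the density of $K$ in $G$ measures precision.

Adapting a term of \cite{KW25}, a \emph{tower} for $K\in\cL$ is a sequence $M_1,M_2,\ldots\in\cL$ of subsets of $K$ such that each string of $K$ lies in all but finitely many $M_j$. Angluin's condition says that every tower for $K$ includes $K$ itself. The weak condition says that every tower includes a cofinite subset of $K$. We relax it once more.

\begin{definition}[Covering Condition]
A collection $\cL$ satisfies the \emph{covering condition} if, for every $K\in\cL$, every tower for $K$ has finitely many members whose union is $K$.
\end{definition}

The weak Angluin's condition implies the covering condition, because a finite remainder lies in some later member of the tower.

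Finite Littlestone dimension implies it as well. Given a tower with no finite cover, alternately choose a member $L_j$ containing $y_1,\dots,y_{j-1}$ and a string $y_j\in K\setminus(L_1\cup\dots\cup L_j)$. The result is an infinite ladder. By Example~\ref{ex:blocks}, the covering condition is thus strictly weaker than the weak Angluin's condition. It still fails for the regular languages, as the tower $\{a,b\}^{\le j}\cup a^*$ for $\{a,b\}^*$ shows.

\begin{theorem}[Zero--One Law]\label{thm:zeroone}
The following are equivalent for every countable collection $\cL$.
\begin{enumerate}
\item[(a)] $\cL$ satisfies the covering condition.
\item[(b)] For every ordering and $\eps\in(0,1)$, there is a stable generator whose final support $G$, on every enumeration of every $K\in\cL$, satisfies
\[
|G\setminus K|<\infty\qquad\text{and}\qquad\ud(G\mid K)\ge1-\eps.
\]
\item[(c)] For every ordering, there is a generator, possibly randomized and unstable, with the following property. On every enumeration of every $K\in\cL$, with probability greater than $1/2$, all but finitely many supports satisfy
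\[
\ud(G_t\mid K)>0\qquad\text{and}\qquad\ld(K\mid G_t)>0.
\]
\end{enumerate}
Under (a), one can replace $\ud$ by $\ld$ in (b) for any ordering in which every finite Boolean combination of languages has a limiting density in every $K\in\cL$.
\end{theorem}

\begin{theorem}[Stable and Broad with No Hallucinations]\label{thm:zero}
Let $\cL$ be countable with $\Ldim(\cL)<\infty$. For every ordering and $\eps,\delta\in(0,1)$, there is a randomized generator with the following property. On every enumeration of every $K\in\cL$, it surely stabilizes on a support $G$ with $\ud(G\mid K)\ge1-\eps$, and
\[
\Pr[G\subseteq K]\ge1-\delta.
\]
\end{theorem}

Randomization is necessary here, by the result of \cite{KMV24} for $\cL_{\mathrm{co}}$. Section~\ref{sec:lowerdensity} shows that neither theorem holds for lower density under arbitrary orderings.

\subsection{Technical Overview}

\paragraph{Lower Bounds.}
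Suppose the adversary climbs a ladder. At each step, some consistent language excludes all the remaining strings of the ladder. If the base model or the ordering is concentrated on these strings, then any support that includes them is almost entirely invalid for that language.

\paragraph{Upper Bounds.}
The finite-time generator combines three ideas.

\itpar{Idea 1: Saturation.}
Sums of safe functions are safe. After a miss, we add to the support a largest safe function that still fits. Then no set of future misses is safe under uniform weights, so some consistent language excludes a constant fraction of them. Repeating this inside that fraction builds a ladder.

\itpar{Idea 2: Epochs.}
The support cannot grow forever, because the adversary uses up its valid part. Each epoch starts from a largest safe set and ends when half as much mass has been presented. If many epochs have comparable mass, the union of their examples is too large to have been safe. This builds a ladder in the same way. There are $O(\log(1/\eta))$ relevant scales.

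\itpar{Idea 3: Rounding.}
Saturation needs fractional supports, since the missed strings may have very different probabilities. Strings that are light relative to the epoch can be rounded at random, simultaneously for all languages. Heavier strings need no care, since few of them fit in one epoch.

\medskip
In the limit, we show that after a suitable finite sample from $K$, the intersection of any finitely many consistent sublanguages has density near one. A diagonal set is then almost contained in all of them. To remove the last hallucinations, we cut this set into finite blocks and keep a sparse random sequence of blocks.

\section{Implications for the Statistical Setting}

Let $P$ be any distribution with infinite support contained in $K$. Draw independent samples from $P$ and keep the first occurrences $x_1,x_2,\dots$. The next result bounds the total \emph{share of the missing mass} that the generator omits on heavy strings.

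\begin{corollary}
If $k=\Tdim(\cL)<\infty$, then for every base model and $\eps\in(0,1)$ there is an $\eps$-valid generator such that, for all $K$, $P$, and $\eta\in(0,1)$,
\[
\E\sum_{t\ge0}P\bigl(\{x\notin G_t\colon\mu(x)\ge\eta\}\bigm|\cX\setminus S_t\bigr)
\le C\left(\frac5\eps\right)^{2k+1}\log\frac2\eta .
\]
\end{corollary}

\begin{proof}
Given $x_1,\dots,x_t$, the string $x_{t+1}$ has law $P(\cdot\mid\cX\setminus S_t)$. So the left side is the expected number of $\eta$-heavy misses. Section~\ref{sec:upper} bounds this number on every stream.
\end{proof}

The generators of Theorems~\ref{thm:zeroone} and~\ref{thm:zero} reach their final support once they have seen a certain finite subset of $K$ (Section~\ref{sec:stable}). If $P$ has support $K$, the probability that this has not happened after $n$ samples is $e^{-\Omega(n)}$.

\section{Proofs of Lower Bounds}

\subsection{Lower Bounds in Finite Time (Theorem~\ref{thm:tri} and Corollary~\ref{cor:equiv})}

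Throughout this subsection, $\gamma=(1-\eps)/2$.

\begin{lemma}[Forcing Misses]\label{lem:force}
Let $F\subseteq\cX$ be finite. Let $(y_j,L_j)_{j\le N+1}$ be a chain whose strings lie outside $F$ and whose languages all have the same intersection with $F$. Suppose that
\begin{equation}\label{eq:force}
\mu\bigl(L_j\setminus(F\cup\{y_1,\dots,y_{j-1}\})\bigr)\le\gamma\,\mu(y_j)\qquad\text{for all }j\le N.
\end{equation}
Consider the stream for $L_{N+1}$ that lists $L_1\cap F$ and then $y_1,\dots,y_N$. An $\eps$-valid generator misses each $y_j$ with probability at least $\gamma$. If it is deterministic, it misses all of them.
\end{lemma}

\begin{proof}
The prefix that ends just before $y_j$ is also a stream for $L_j$. For that target, the unseen valid strings have mass at most $\gamma\mu(y_j)$, and $y_j$ is invalid. So any support containing $y_j$ has hallucination rate at least $1/(1+\gamma)$. By validity, the support contains $y_j$ with probability at most $\eps(1+\gamma)\le\eps+\gamma=1-\gamma$.
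\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:tri}]
In both cases we apply Lemma~\ref{lem:force} with $F=\emptyset$, and we may assume $N\ge1$.

\itpar{Infinite elasticity.}
Let $q=(1-\eps)/3$ and $N=\lfloor\log(1/\eta)/\log(1/q)\rfloor$. Take a chain of length $N+1$. Set $\mu(y_j)=(1-q)q^{j-1}$ for $j\le N$, and spread the remaining mass $q^N$ over all other strings. Then $\mu(y_j)\ge q^N\ge\eta$. The set in \eqref{eq:force} avoids $y_1,\dots,y_j$, so its mass is at most $q^j=\frac{q}{1-q}\mu(y_j)\le\gamma\mu(y_j)$.

\itpar{Infinite Littlestone dimension.}
Let $N=\lfloor1/\eta\rfloor-1$. By Fact~\ref{fact:hodges}, there is a ladder of length $N+1$. Set $\mu(y_j)=1/(N+\gamma)\ge\eta$ for $j\le N$, and spread the remaining mass $\gamma/(N+\gamma)$ over all other strings. The set in \eqref{eq:force} avoids $y_1,\dots,y_N$, so \eqref{eq:force} holds.
\end{proof}

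\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Section~\ref{sec:upper} shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. We construct one base model that violates (iii), in stages $r=1,2,\dots$.

At the start of stage $r$, a finite set $F$ of strings has been assigned mass, and mass $\rho>0$ is unassigned. Initially $F=\emptyset$ and $\rho=1$. Choose an integer $N\ge\max\{r,\rho^{-r}\}$ and a ladder of length $|F|+2^{|F|}(N+1)$. Deleting pairs $(y_j,L_j)$ leaves a ladder. By the pigeonhole principle, we obtain a ladder of length $N+1$ whose strings avoid $F$ and whose languages agree on $F$.

Assign mass $\eta_r=\rho/(N+1/r)$ to each of $y_1,\dots,y_N$. This leaves mass $\eta_r/r$. Give half of it to the first string, in a fixed listing of $\cX$, that has no mass yet. Since $\eta_r\le1/r$, the stages define a probability distribution with full support.

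For the ladder of stage $r$, the set in \eqref{eq:force} has mass at most $\eta_r/r$. So for any $\eps<1$, Lemma~\ref{lem:force} applies at all large stages and forces $N$ misses that are $\eta_r$-heavy. Finally, $1/\eta_r\le2N/\rho\le2N^{1+1/r}$. Hence $N\ge(2\eta_r)^{-r/(r+1)}$, which is not $O(\eta_r^{-c})$ for any $c<1$.
\end{proof}

\subsection{Lower Bound in the Limit (Theorem~\ref{thm:zeroone}, (c)$\Rightarrow$(a))}

We use the diagonalization of \cite{Gol67,KMV24}, in a form that allows randomness.

\begin{lemma}\label{lem:diag}
Let $(M_j)$ be a tower for $K$. Consider a notion of a set being \emph{good} for a language, such that no set is good for both $K$ and some $M_j$. Then every randomized generator has a target and an enumeration on which its supports are eventually always good with probability at most $1/2$.
\end{lemma}

\begin{proof}
Suppose not. We build an enumeration of $K$ in phases. Each phase first appends the earliest string of $K$ not yet listed. Some $M_j$ contains all strings listed so far, and we continue with an enumeration of $M_j$. By assumption, at some later time the support is good for $M_j$ with probability greater than $1/2$. We end the phase at that time.

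On the resulting enumeration, there are infinitely many times at which the support is good for $K$ with probability less than $1/2$. So, for every $t$, the probability that it is good at all times after $t$ is less than $1/2$. Letting $t\to\infty$ gives a contradiction.
\end{proof}

\begin{proof}[Proof that (c) implies (a)]
Let $(M_j)$ be a tower for $K$ with no finite cover. Each set $K\setminus(M_1\cup\dots\cup M_n)$ is infinite, since a finite remainder would lie in one further member. Choose distinct strings $y_n\in K\setminus(M_1\cup\dots\cup M_n)$ and let $Y=\{y_1,y_2,\dots\}$. Then $Y\cap M_j$ is finite for every $j$.

Order $\cX$ so that strings outside $Y$ occur only at positions that are perfect squares. Then $K$ has density $1$ in $\cX$, and each $M_j$ has density $0$. Call $G$ good for $L$ if $\ud(G\mid L)>0$ and $\ld(L\mid G)>0$. If $G$ is good for $K$, then for some $\beta>0$ we have $|G\cap\cX_n|\ge\beta n$ infinitely often. Since $|M_j\cap\cX_n|=o(n)$, this gives $\ld(M_j\mid G)=0$. Hence $G$ is not good for $M_j$, and Lemma~\ref{lem:diag} shows that (c) fails.
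\end{proof}

\section{Proofs of Upper Bounds}

\subsection{Upper Bounds in Finite Time (Theorem~\ref{thm:tri})}\label{sec:upper}

In the third case, take $G_t=\emptyset$. In the first case, take the classical closure $G_t=\bigcap_{L\in V_t}L$. It never hallucinates and changes only at misses. Its misses are the strings of a chain, so there are at most $\el(\cL)$ of them.

It remains to prove the logarithmic bound, which we do whenever $k=\Tdim(\cL)<\infty$. If $k=0$, then $\cL=\{\cX\}$ and there is nothing to prove. Assume $k\ge1$ and put $\alpha=\eps/5$.

\paragraph{Safe Functions.}
For a bounded function $f\colon\cX\to[0,\infty)$, write
\[
\mu(f;B)=\sum_{x\in B}\mu(x)f(x)\qquad\text{and}\qquad\mu(f)=\mu(f;\cX).
\]
Call $f$ \emph{safe at time $t$} if
\[
\mu(f;\cX\setminus L)\le\alpha\,\mu(f)\qquad\text{for every }L\in V_t.
\]
A set is safe if its indicator is. Sums of safe functions are safe. A safe function stays safe at later times, because $V_t$ only shrinks.

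The maps $f\mapsto\mu(f;B)$ are continuous on the compact product spaces $[0,1]^\cX$ and $\{0,1\}^\cX$, and the zero function is safe. Hence the maximizers used below exist.

\paragraph{Rounding.}
We use a standard consequence of Dudley's entropy integral and the uniform covering bound for VC classes; see \cite[Sections~2.2 and~2.6]{vdVW96}.

\begin{fact}\label{fact:dudley}
There is an absolute constant $c_0$ with the following property. Let $\cB$ be a family of sets of VC dimension at most $v$, where $v\ge1$. For a finite set $Y$, reals $(a_y)_{y\in Y}$, and independent uniform signs $\sigma_y$,
\[
\E\sup_{B\in\cB}\Bigl|\sum_{y\in Y\cap B}\sigma_ya_y\Bigr|\le c_0\Bigl(v\sum_{y\in Y}a_y^2\Bigr)^{1/2}.
\]
\end{fact}

Let $\cB=\{\cX\}\cup\{\cX\setminus L\colon L\in\cL\}$. Complementation preserves VC dimension, and one extra set raises it by at most one. So $\cB$ has VC dimension at most $k+1$.

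\begin{lemma}[Rounding]\label{lem:round}
Let $m\ge0$ and $\tau=\alpha^2m/(c_0^2(k+1))$. Suppose $g\colon\cX\to[0,1]$ vanishes wherever $\mu(x)>\tau$. Then there is a set $R$ with $\{g=1\}\subseteq R\subseteq\{g>0\}$ and
\[
|\mu(R\cap B)-\mu(g;B)|\le\alpha\,(m+\mu(g))\qquad\text{for all }B\in\cB.
\]
\end{lemma}

\begin{proof}
Let $\xi_x$ be independent Bernoulli variables with means $g(x)$, and let $R=\{x\colon\xi_x=1\}$. The two inclusions hold almost surely. For $Y\subseteq\cX$, put
\[
Z_Y=\sup_{B\in\cB}\Bigl|\sum_{x\in Y\cap B}\mu(x)(\xi_x-g(x))\Bigr|.
\]
For finite $Y$, symmetrization, Fact~\ref{fact:dudley}, and Jensen's inequality give
\[
\E Z_Y\le2c_0\,\E\Bigl((k+1)\sum_{x\in Y}\mu(x)^2\xi_x\Bigr)^{1/2}
\le2c_0\sqrt{(k+1)\tau\mu(g)}=2\alpha\sqrt{m\,\mu(g)}.
\]
The right side is at most $\alpha(m+\mu(g))$. Since $|Z_\cX-Z_Y|\le\mu(\cX\setminus Y)$, the same bound holds for $\E Z_\cX$. So it holds for some outcome.
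\end{proof}

\paragraph{The Generator.}
The generator runs in epochs. The first one starts at time $0$.

\begin{mdframed}
\noindent\textbf{Start of an epoch at time $s$.}
\begin{enumerate}
\item Let $A\subseteq\cX\setminus S_s$ be a set of maximum mass that is safe at time $s$. Put $m=\mu(A)$.
\item Put $\tau=\alpha^2m/(c_0^2(k+1))$ and $\Lambda=\{x\notin S_s\cup A\colon\mu(x)\le\tau\}$.
\item Set $g=0$ and refresh at time $s$.
\end{enumerate}
\noindent\textbf{Refresh at time $t$.}
\begin{enumerate}
\item Among functions $f$ that are safe at time $t$, vanish outside $\Lambda$, and satisfy $0\le f\le1-g$, choose one that maximizes $\mu(f)$. Replace $g$ by $g+f$.
\item Round $g$ to a set $R$ by Lemma~\ref{lem:round}, and \textbf{output} $G_t=A\cup R$.
\end{enumerate}
\noindent\textbf{On receiving $x_t$.}
\begin{enumerate}
\item If $\mu(S_t\setminus S_s)>m/2$, then $t$ is the \emph{last round} of the epoch. Start a new epoch at time $t$.
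\item Otherwise, if $x_t\in\Lambda\setminus G_{t-1}$, refresh at time $t$.
\item Otherwise, \textbf{output} $G_t=G_{t-1}$.
\end{enumerate}
\end{mdframed}

The examples of an epoch are $x_{s+1},x_{s+2},\dots$, up to and including its last round. At most one epoch has no last round. If $m=0$, then $A=\Lambda=\emptyset$, the generator abstains, and the epoch ends at the next example.

\begin{lemma}
The generator is $\eps$-valid.
\end{lemma}

\begin{proof}
Consider the epoch that supplies $G_t$. We may assume $m>0$. Put $M=m+\mu(g)$. Both $A$ and $g$ are safe at time $t$, and $K\in V_t$. By Lemma~\ref{lem:round} with $B=\cX\setminus K$,
\[
\mu(G_t\setminus K)\le\alpha m+\alpha\mu(g)+\alpha M=2\alpha M.
\]
With $B=\cX$, the same lemma gives $\mu(G_t)=m+\mu(R)\ge(1-\alpha)M$. The support avoids $S_s$, and $\mu(S_t\setminus S_s)\le m/2\le\mu(G_t)/2$. Hence $\mu(G_t\setminus S_t)\ge(1-\alpha)M/2$, and
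\[
h_t\le\frac{4\alpha}{1-\alpha}\le5\alpha=\eps.\qedhere
\]
\end{proof}

\begin{lemma}[Cost of an Epoch]\label{lem:epochcost}
At most $(c_0^2+1)\alpha^{-k-1}$ rounds of any epoch are misses or changes.
\end{lemma}

\begin{proof}
Assume $m>0$, as otherwise the epoch has at most one round. Apart from the last round, every change is a miss. A miss outside $\Lambda$ has mass greater than $\tau$. The examples before the last round have total mass at most $m/2$, so at most $m/(2\tau)=c_0^2(k+1)/(2\alpha^2)$ of them are such misses. Every other miss before the last round triggers a refresh. We show that at most $2\alpha^{-k}$ examples do so.

\itpar{Saturation.}
Immediately after a refresh at time $t$, the following holds:
\begin{equation}\label{eq:sat}
\text{if $Y\subseteq\Lambda\cap\{g<1\}$ is finite and nonempty, then $|Y\setminus L|>\alpha|Y|$ for some $L\in V_t$.}
\end{equation}
Otherwise, the function equal to $\beta/\mu(y)$ at each $y\in Y$, and to $0$ elsewhere, would be safe at time $t$. For small $\beta>0$ we could add it to $f$, contradicting maximality.

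\itpar{Building a ladder.}
Let $Y_1$ be any finite set of examples that trigger refreshes in this epoch. Each of them lay outside $R$ on arrival, so it had $g<1$ at that moment. Since $g$ only increases, it had $g<1$ after every earlier refresh of the epoch.

Put $t_0=s$. Suppose that $Y_j\subseteq Y_1$ is nonempty and that all its members arrive after the refresh at time $t_{j-1}$. By \eqref{eq:sat}, there is $L_j\in V_{t_{j-1}}$ with $|Y_j\setminus L_j|>\alpha|Y_j|$. Let $y_j$ be the earliest example in $Y_j\setminus L_j$, let $t_j$ be its arrival time, and put
\[
Y_{j+1}=(Y_j\setminus L_j)\setminus\{y_j\}.
\]
There is a refresh at time $t_j$, and all of $Y_{j+1}$ arrives later, so we can continue while $Y_{j+1}$ is nonempty.

If $i<j$, then $y_i\in S_{t_{j-1}}\subseteq L_j$. If $i\ge j$, then $y_i\in Y_j\setminus L_j$. So the pairs $(y_j,L_j)$ form a ladder, and $Y_j=\emptyset$ for some $j\le k+1$. Unrolling $|Y_j|<(|Y_{j+1}|+1)/\alpha$ gives
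\[
|Y_1|\le\alpha^{-1}+\dots+\alpha^{-k}\le2\alpha^{-k}.
\]

The total is at most $1+2\alpha^{-k}+c_0^2(k+1)/(2\alpha^2)$. Since $\alpha\le1/5$ and $k\ge1$, we have $1+2\alpha^{-k}\le\alpha^{-k-1}$ and $k+1\le2\alpha^{1-k}$. The claim follows.
\end{proof}

Call an epoch \emph{completed} if it has a last round. Its \emph{weight} is the total mass of its examples, which exceeds $m/2$.

\begin{lemma}[Epochs at One Scale]\label{lem:scale}
For every $b>0$, at most $8\alpha^{-k}$ completed epochs have weight in $(b/2,b]$.
\end{lemma}

\begin{proof}
Take any $N\ge1$ such epochs and let $W_1$ be the set of their examples. Then $\mu(W_1)>Nb/2$. Each of these epochs has $m<2b$.

Suppose that $W_j\subseteq W_1$ has mass at least $2b$. Let $s_j$ be the starting time of the earliest epoch that meets $W_j$. Then $W_j$ avoids $S_{s_j}$ and has greater mass than the set $A$ chosen at time $s_j$. So $W_j$ is not safe at that time, and there is $L_j\in V_{s_j}$ with
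\[
\mu(W_j\setminus L_j)>\alpha\,\mu(W_j).
\]
Let $y_j$ be the earliest example in $W_j\setminus L_j$. Obtain $W_{j+1}$ from $W_j\setminus L_j$ by deleting all examples from the epoch of $y_j$. Then $W_{j+1}$ lies in strictly later epochs, and $\mu(W_{j+1})>\alpha\mu(W_j)-b$.

If $i<j$, then $y_i\in S_{s_j}\subseteq L_j$. If $i\ge j$, then $y_i\in W_j\setminus L_j$. We again have a ladder, so $\mu(W_j)<2b$ for some $j\le k+1$. Unrolling the recurrence gives
\[
Nb/2<\mu(W_1)\le b(\alpha^{-1}+\dots+\alpha^{-k})+2b\alpha^{-k}\le4b\alpha^{-k}.\qedhere
\]
\end{proof}

\paragraph{Completing the Proof.}
A completed epoch with an $\eta$-heavy round has weight in $[\eta,1]$. This range is covered by the intervals $(2^{-i-1},2^{-i}]$ with $0\le i\le\log(1/\eta)$. By Lemma~\ref{lem:scale}, the number of epochs with an $\eta$-heavy round is at most
\[
8\alpha^{-k}\log(2/\eta)+1\le9\alpha^{-k}\log(2/\eta).
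\]
By Lemma~\ref{lem:epochcost}, the $\eta$-cost is at most $9(c_0^2+1)\alpha^{-2k-1}\log(2/\eta)$. This proves Theorem~\ref{thm:tri} with $C=9(c_0^2+1)$.\qed

\subsection{Upper Bound in the Limit (Theorem~\ref{thm:zeroone}, (a)$\Rightarrow$(b)$\Rightarrow$(c))}\label{sec:stable}

\begin{lemma}[A Dense Common Core]\label{lem:core}
Let $\cL$ be countable and satisfy the covering condition. For every ordering, $\eps\in(0,1)$, and $K\in\cL$, there are a finite set $T_K\subseteq K$ and a set $D_K\subseteq K$ such that $\ud(D_K\mid K)\ge1-\eps$ and
\[
|D_K\setminus L|<\infty\qquad\text{for every $L\in\cL$ with }T_K\subseteq L\subseteq K.
\]
\end{lemma}

\begin{proof}
The sets $L\cap K$, for $L\in\cL$, generate a countable algebra of subsets of $K$. By a diagonal argument, there is an infinite $Q\subseteq\N$ such that
\[
\lambda(A)=\lim_{n\in Q,\ n\to\infty}\frac{|A\cap\cX_n|}{|K\cap\cX_n|}
\]
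exists for all $A$ in this algebra. The function $\lambda$ is finitely additive and $\lambda(K)=1$. Define
\[
\cV_m=\{L\in\cL\colon K\cap\cX_m\subseteq L\subseteq K\},\qquad
\theta_m=\sup_{\cF\subseteq\cV_m\text{ finite}}\lambda\Bigl(\bigcup_{L\in\cF}(K\setminus L)\Bigr).
\]
The families $\cV_m$ decrease, so $\theta_m$ decreases to a limit $\theta$.

\itpar{The limit is zero.}
Suppose $\theta>0$. Choose finite $\cF_m\subseteq\cV_m$ such that $U_m=\bigcup_{L\in\cF_m}(K\setminus L)$ satisfies $\lambda(U_m)>\theta_m-\theta2^{-m-1}$. For $m<n$ we have $\cF_m\cup\cF_n\subseteq\cV_m$, and therefore
\[
\lambda(U_n\setminus U_m)=\lambda(U_n\cup U_m)-\lambda(U_m)<\theta2^{-m-1}.
\]
It follows that
\[
\lambda(U_1\cap\dots\cap U_n)\ge\lambda(U_n)-\sum_{m<n}\lambda(U_n\setminus U_m)>\theta-\sum_{m=1}^n\theta2^{-m-1}>0.
\]
A string in this intersection is omitted by some member of each of $\cF_1,\dots,\cF_n$. So, for every $n$, some tuple in $\cF_1\times\dots\times\cF_n$ fails to cover $K$. These tuples form an infinite, finitely branching tree. K\H{o}nig's lemma gives a sequence $M_m\in\cF_m$ of which no finite part covers $K$. Since $M_m\in\cV_m$, this sequence is a tower, contradicting the covering condition.

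\itpar{The core.}
Fix $m$ with $\theta_m<\eps$ and put $T_K=K\cap\cX_m$. List $\cV_m$ as $H_1,H_2,\dots$, with repetitions if necessary, and put $I_j=H_1\cap\dots\cap H_j$. Then $\lambda(I_j)>1-\eps$. Choose $n_1<n_2<\cdots$ such that
\[
|I_j\cap\cX_n|\ge(1-\eps)|K\cap\cX_n|\qquad\text{for all $n\in Q$ with }n\ge n_j.
\]
Let $D_K=\bigcup_{j\ge1}(I_j\cap\cX_{n_{j+1}})$. Then $D_K\setminus H_j\subseteq\cX_{n_j}$ is finite. If $n\in Q$ and $n_j\le n<n_{j+1}$, then $D_K\cap\cX_n\supseteq I_j\cap\cX_n$. Hence $\ud(D_K\mid K)\ge1-\eps$.
\end{proof}

\begin{proof}[Proof that (a) implies (b)]
Write $\cL=\{L_1,L_2,\dots\}$. Following Angluin's selection rule \cite{Ang80}, find the least $i$ with $T_{L_i}\subseteq S_t\subseteq L_i$ and output $D_{L_i}$. If there is no such index, output $\emptyset$.

Fix the target $K$ and let $z$ be the least index with $T_{L_z}\subseteq K\subseteq L_z$. It exists because an index of $K$ qualifies. For each $i<z$, either $T_{L_i}\not\subseteq K$, so that $i$ is never selected, or some string of $K\setminus L_i$ disqualifies $i$ once it appears. After these finitely many strings and $T_{L_z}$ have appeared, the output is always $G=D_{L_z}$.

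Lemma~\ref{lem:core}, applied to $L_z$, shows that $G\setminus K$ is finite. Since $K\subseteq L_z$, for all large $n$ we have
\begin{equation}\label{eq:transfer}
\frac{|G\cap K\cap\cX_n|}{|K\cap\cX_n|}\ge\frac{|G\cap\cX_n|-|G\setminus K|}{|L_z\cap\cX_n|}.
\end{equation}
Thus $\ud(G\mid K)\ge1-\eps$. If all the limiting densities exist, we can take $Q=\N$ in Lemma~\ref{lem:core}, and the same inequalities bound the lower density.
\end{proof}

Finally, (b) implies (c), because an infinite set $G$ with $G\setminus K$ finite has $\ld(K\mid G)=1$. This completes the proof of Theorem~\ref{thm:zeroone}.

\subsection{Removing All Hallucinations (Theorem~\ref{thm:zero})}

\begin{fact}[Pt\'ak's Lemma \cite{Pta63}]\label{fact:ptak}
Let $\cF$ be a family of finite subsets of an infinite set $J$, and let $\beta>0$. Suppose that every finitely supported probability distribution $\nu$ on $J$ has $\nu(F)\ge\beta$ for some $F\in\cF$. Then there are distinct $j_1,j_2,\ldots\in J$ such that each set $\{j_1,\dots,j_n\}$ lies in a member of $\cF$.
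\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
The collection satisfies the covering condition. Fix $K\in\cL$, take $T_K$ and $D_K$ from Lemma~\ref{lem:core}, and let $\cV=\{L\in\cL\colon T_K\subseteq L\subseteq K\}$. Choose $0=n_0<n_1<\cdots$ so that the finite blocks $B_j=D_K\cap(\cX_{n_j}\setminus\cX_{n_{j-1}})$ satisfy
\[
|B_j|\ge(1-\eps-1/j)\,|K\cap\cX_{n_j}|.
\]
Any union of infinitely many blocks has upper density at least $1-\eps$ in $K$. For each $L\in\cV$, the set $J_L=\{j\colon B_j\not\subseteq L\}$ is finite.

\itpar{Claim.}
For every $r\ge1$, there is a finitely supported distribution $\nu_r$ on $\{r,r+1,\dots\}$ with $\nu_r(J_L)<\delta2^{-r}$ for all $L\in\cV$.

\medskip
Suppose not. Fact~\ref{fact:ptak} gives distinct $j_1,j_2,\dots$ such that, for every $n$, one language in $\cV$ omits a string from each of $B_{j_1},\dots,B_{j_n}$. The blocks are finite. So K\H{o}nig's lemma gives strings $y_i\in B_{j_i}$ such that, for every $n$, one language in $\cV$ omits all of $y_1,\dots,y_n$. These are distinct strings of $D_K$, so each language in $\cV$ contains all but finitely many of them.

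Put $i_1=1$. Given $i_b$, choose $M_b\in\cV$ that omits $y_1,\dots,y_{i_b}$. Then choose $i_{b+1}>i_b$ such that $M_b$ contains $y_i$ for all $i\ge i_{b+1}$. Now $y_{i_a}\in M_b$ if and only if $a>b$. For every $\ell$, the first $\ell$ pairs, in reverse order, form a ladder. This contradicts Fact~\ref{fact:hodges} and proves the claim.

\itpar{The generator.}
Draw $j(r)\sim\nu_r$ for each $r$, and let $R_K=\bigcup_rB_{j(r)}$. Since $j(r)\ge r$, infinitely many blocks are used, so $\ud(R_K\mid K)\ge1-\eps$. For every $L\in\cV$,
\[
\Pr[R_K\not\subseteq L]\le\sum_{r\ge1}\nu_r(J_L)\le\delta.
\]
Draw such a set for every language in advance. Run the generator of Section~\ref{sec:stable} with $R_{L_i}$ in place of $D_{L_i}$. Its final index $z$ depends only on the target $K$, and $T_{L_z}\subseteq K\subseteq L_z$. So its final support $R_{L_z}$ lies in $K$ with probability at least $1-\delta$. This support is always a subset of $D_{L_z}$, so it has finitely many invalid strings, and \eqref{eq:transfer} gives the density bound.
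\end{proof}

\section{Further Results on Tightness}

\subsection{The Dependence on the Hallucination Rate}

The exponent of $1/\eps$ in Theorem~\ref{thm:tri} must grow linearly in the threshold dimension, and hence exponentially in the Littlestone dimension in the worst case.

\begin{proposition}
Let $k\ge1$ and suppose $b=\lfloor1/(3k\eps)\rfloor\ge2$. There is a collection with $\Tdim(\cL)\le k$ and $\Ldim(\cL)\le1+\log k$ such that $\Cost_\cL(\eps,\eta)\ge b^k$ at $\eta=1/(b^k+1)$.
\end{proposition}

\begin{proof}
Let $\cX$ consist of the \emph{leaves} $\{1,\dots,b\}^k$ and a disjoint infinite set $Z$. For a word $w$ of length between $1$ and $k$, let $B_w$ be the set of leaves with prefix $w$. Let $\cL$ consist of $\cX$ and all sets $\cX\setminus B_w$.

Each string is omitted by at most $k$ languages. The languages of a ladder are distinct and all omit its last string, so $\Tdim(\cL)\le k$. An online learner can predict ``valid'' until its first mistake, and then run the halving algorithm on at most $k$ languages. So $\Ldim(\cL)\le1+\log k$.

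Give mass $\eta$ to each leaf and total mass $\eta$ to $Z$. Take the target $\cX$ and present the leaves in lexicographic order. At any time, the unseen leaves are a union of at most $kb$ sets $B_w$, and the corresponding languages are consistent with the data. Suppose the support contains $n\ge1$ unseen leaves. One of these languages omits at least $n/(kb)$ of them. For that target, the hallucination rate is at least
\[
\frac{n}{kb(n+1)}\ge\frac1{2kb}>\eps.
\]
So an $\eps$-valid generator misses every leaf.
\end{proof}

\subsection{Lower Density}\label{sec:lowerdensity}

Asking for lower density under every ordering brings back exactly the condition of \cite{KMV24}.

\begin{proposition}
A countable collection satisfies the weak Angluin's condition if and only if, for every ordering, some generator eventually has $|G_t\setminus K|<\infty$ and $\ld(G_t\mid K)>0$ on every enumeration of every $K\in\cL$. This remains true for randomized generators that succeed with probability greater than $1/2$.
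\end{proposition}

\begin{proof}
Under the weak Angluin's condition, \cite{KMV24} give a generator that eventually has $G_t\subseteq K$ and $|K\setminus G_t|<\infty$. This suffices for every ordering.

If the condition fails, some $K$ has a tower $(M_j)$ with every $K\setminus M_j$ infinite. Build an ordering in stages, devoting infinitely many stages to each $j$. In stage $r$, devoted to $j$, append the first unused string from a fixed listing of $\cX$. Then append unused strings of $K\setminus M_j$ until they form at least a $1-1/r$ fraction of the list. Under this ordering, any $G$ with $G\setminus M_j$ finite has $\ld(G\mid K)=0$. Lemma~\ref{lem:diag} now applies.
\end{proof}

\section{Concluding Remarks}

With no tolerance for error, validity, breadth, and stability together amount to identification \cite{KMV24}. With any positive tolerance, the obstacle is a ladder: arbitrarily long ladders in finite time, and an infinite ladder inside a tower in the limit. Tolerance helps exponentially for some collections, such as those of Example~\ref{ex:blocks} that violate Angluin's conditions. It does not help in the worst case for others, such as the regular languages.

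Several questions remain. Our generators are information-theoretic, and we do not know when an efficient online learner yields an efficient generator. The optimal exponent of $1/\eps$ lies between $k$ and $2k+1$. Finally, Theorem~\ref{thm:tri} takes the worst case over base models, and it would be useful to characterize the optimal cost for a given one.

\end{document}
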